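# Fast Proper Agnostic Learning of Analytic Models of Dimension at Least Three Requires Generalized Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parametric classes can be learned properly, under squared loss, at a rate faster than $n^{-1/2}$ uniformly over input distributions. Among real-analytic models of dimension $d\ge3$ on a connected domain, only generalized linear models have such classes. This holds even if the target is known to lie within an arbitrarily small uniform distance $\eta$ of the class. In any other such model, every class given by compact parameter and input sets with nonempty interior has minimax excess risk of order $\eta/\sqrt n$, up to a logarithm, for small $\eta$ and $n\ge\eta^{-2}$. Conversely, every generalized linear model has a class on which empirical minimization attains the rate $1/n$ for small $\eta$. The classification fails in dimension two.

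## 1 Introduction

Lee, Bartlett and Williamson [8] showed that convexity reduces the sample complexity of agnostic learning with squared loss from about $1/\varepsilon^2$ to about $1/\varepsilon$. They also claimed a converse. Mendelson and Williamson [14] disputed its proof, and a corrected statement under a stronger hypothesis appeared in [9]. The positive message of [14] is that a nonconvex class $F$ behaves like a convex one when the target keeps away from $\operatorname{nup}(F,\mu)$, the set of functions with more than one best approximation in $F$ with respect to $L_2(\mu)$.

Later work supplied lower bounds near such functions [12], upper bounds away from them [13], and related conditions on the joint distribution of inputs and labels [3, 10]. Recent bounds for nonconvex parametric problems likewise assume quadratic growth of the risk under a given distribution [18].

These results do not say which classes admit a fast rate in the distribution-free setting. The upper bounds concern one input distribution $\mu$ at a time. Asking for a unique best approximation of *every* target does force a compact class to be convex (see [7, 16]). However, the offending target may lie outside the range of the labels, and some nonconvex classes are learnable at the rate $1/n$ for all distributions with labels in $[-1,1]$. Moreover, for fixed $\mu$, a smoothly embedded compact manifold has a neighbourhood that misses $\operatorname{nup}(F,\mu)$ (cf. [4]). One might therefore expect any small, smooth piece of a model to have a fast rate when the target is close to it.

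We show that this almost never happens uniformly in $\mu$. Consider a real-analytic model of dimension $d\ge3$ on a connected domain. Suppose that some class of the model, with nonempty interior, can be learned properly at the rate $o(n^{-1/2})$, uniformly over all $\mu$ and all targets within some positive uniform distance of the class. Then, on an open set of parameters and after a change of parameter,

$$f_u(x)=\varphi_x\big(\langle u,a(x)\rangle\big),\qquad u\in\mathbb R^d .$$

Thus the model is locally a convex class composed with a link function. For all other such models, misspecification of size $\eta$ costs $\eta/\sqrt n$, which up to a logarithm is the most it can cost. This applies, for instance, to every small piece of a tanh network with an affine output layer and dimension at least three. The result concerns proper rules, which output a member of the class. Improper rules can avoid the difficulties of nonconvexity [1].

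The conclusion resembles the Darmois–Koopman–Pitman theorem [6], in which a statistical property forces an exponential form. The closest result we know in nonlinear regression is due to Demidenko [2]: intrinsically nonlinear models with infinite tails have several local least squares minima for some data. Here the minima are global and the residuals are arbitrarily small.

The proof magnifies the class around a finite set of inputs. Under magnification a small range of labels becomes an unbounded range of slopes, so the Bunt–Motzkin argument for convexity (see [16]) applies to the gradients of the class. We then show that convexity of these sets of gradients determines the form of the model.

Section 2 fixes notation and Section 3 gives the upper bounds. Section 4 proves a lower bound for general classes of differentiable functions. Section 5 contains the rigidity argument and the main result, Theorem 5.

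## 2 Definitions and Preliminary Results

Let $K\subset\mathbb R^k$ be compact, and let $F$ be a class of continuous functions from $K$ to $(-1,1)$, compact in the uniform norm. A learning problem is a random pair $(X,Y)\in K\times[-1,1]$. Its *design* $\mu$ is the law of $X$, and its *target* is $f^*=\mathbb E(Y|X)$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $f_a$ for a best approximation of $f^*$ in $F$. The excess risk is

$$\mathcal E(f)=\|f-f^*\|^2-\|f_a-f^*\|^2 .$$

Following [14], let $\alpha_{F,\mu}(f^*)$ be the least $\alpha\ge0$ such that $\mathcal E(f)\ge(1-\alpha)\|f-f_a\|^2$ for all $f\in F$. It equals $1$ on $\operatorname{nup}(F,\mu)$.

**Definition 1.** *A learning problem is an $\eta$-problem if some $f\in F$ satisfies $|f-f^*|\le\eta$ $\mu$-almost everywhere. Put*

$$R_n(F,\eta)=\inf_{\hat f}\ \sup\ \mathbb E\,\mathcal E(\hat f).$$

*The supremum is over $\eta$-problems. The infimum is over all rules, possibly randomized, that map $n$ independent examples to an element of $F$.*

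Both the set of $\eta$-problems and $R_n(F,\eta)$ increase with $\eta$. The case $\eta=2$ is the full agnostic setting.

**Definition 2.** *A model is a real-analytic function $(\theta,x)\mapsto f_\theta(x)$ from $U\times\mathcal X$ to $(-1,1)$, where $U\subset\mathbb R^m$ and $\mathcal X\subset\mathbb R^k$ are open and connected. Let $V_\theta$ be the span of the functions $\partial f_\theta/\partial\theta_i$. The dimension of the model is $d=\max_\theta\dim V_\theta$. A class of the model is a set*

$$F=\{f_\theta|_K:\theta\in\Theta\},$$

*where $\Theta\subset U$ and $K\subset\mathcal X$ are compact and have nonempty interior.*

The range $(-1,1)$ can be arranged by restricting to relatively compact sets and rescaling. The parameters may be redundant. By analyticity, $\dim V_\theta=d$ on a dense open set, and near a point of this set the redundancy can be removed.

**Lemma 1.** *If $\dim V_{\theta_0}=d$, then $f_\theta=g_{\pi(\theta)}$ near $\theta_0$, where $\pi$ is an analytic submersion onto an open set $\Omega\subset\mathbb R^d$, $g$ is analytic on $\Omega\times\mathcal X$, and the $d$ functions $\partial g_u/\partial u_i$ are linearly independent for each $u$.*

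*Proof.* Choose $z_1,\dots,z_d\in\mathcal X$ such that evaluation at these points is injective on $V_{\theta_0}$, and put $\pi(\theta)=(f_\theta(z_i))_{i\le d}$. Near $\theta_0$ this map has rank $d$. Since $\dim V_\theta\le d$, the derivative of $f_\theta$ vanishes along the fibres of $\pi$. So $f_\theta$ factors locally through $\pi$. ∎

We call $g$ a *chart*. In a chart, $V_u$ denotes the space of directional derivatives $v=\partial_\xi g_u$, $\xi\in\mathbb R^d$. We put $Q_u(v)=\partial_\xi^2g_u$, so that $Q_u$ is a quadratic map from $V_u$ to functions on $\mathcal X$.

**Definition 3.** *A model of dimension $d\ge1$ is generalized linear if there are a nonempty open set $U'\subset U$, an analytic submersion $u:U'\to\mathbb R^d$, vectors $a(x)\in\mathbb R^d$ and real functions $\varphi_x$ such that*

$$f_\theta(x)=\varphi_x\big(\langle u(\theta),a(x)\rangle\big)\qquad(\theta\in U',\ x\in\mathcal X).$$

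The definition requires $u$ to have exactly $d$ coordinates. A curved subset of a larger linear space does not qualify merely by lying in that space.

In a generalized linear model, $g_u(x)=\varphi_x(\langle u,a(x)\rangle)$ is analytic in $(u,x)$, since a submersion has local analytic sections. Fix $\theta\in U'$ and a ball in $\mathcal X$ on which some $\partial_jg$ does not vanish at $u(\theta)$. Put $\lambda=\partial_j^2g/(\partial_jg)^2=\varphi_x''/(\varphi_x')^2$. For any vector fields $\xi,\zeta$ on $U'$, the chain rule gives, on this ball,

$$\xi\zeta f_\theta-\lambda\,(\xi f_\theta)(\zeta f_\theta)\in V_\theta. \tag{1}$$

We also need a standard upper bound.

**Lemma 2.** *For every class $F$ of a model there is a constant $C$ such that, for $n\ge2$ and $\eta>0$,*

$$R_n(F,\eta)\le C\Big(\eta\sqrt{\frac{\log n}{n}}+\frac{\log n}{n}\Big).$$

*If $\alpha_{F,\mu}(f^*)$ is bounded away from $1$ over all $\eta$-problems, then $R_n(F,\eta)=O(\log n/n)$.*

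*Proof.* The class has a $1/n$-cover in the uniform norm of size polynomial in $n$. The excess loss of $f$ is bounded and has variance at most $16\|f-f_a\|^2$. Put $r=\log n/n$. By Bernstein's inequality and a union bound over the cover, with probability at least $1-1/n$ the empirical minimizer satisfies

$$\mathcal E(\hat f)\le C\big(\|\hat f-f_a\|\sqrt r+r\big).$$

For the first claim use $\|\hat f-f_a\|\le2\eta+\mathcal E(\hat f)^{1/2}$. For the second use $\|\hat f-f_a\|^2\le\mathcal E(\hat f)/(1-\alpha)$. ∎

## 3 Uniformly Fast Learnability of Nonconvex Classes

The first source of fast rates is a familiar one: the loss may be convex in the parameter although the class is not convex.

**Theorem 1.** *Let $F=\{f_u=\varphi_x(\langle u,a(x)\rangle):u\in\Omega_0\}$, where $\Omega_0\subset\mathbb R^d$ is compact and convex, $a$ is continuous, and each $\varphi_x$ is twice continuously differentiable. Suppose that for $\mu$-almost every $x$ and all $t=\langle u,a(x)\rangle$ with $u\in\Omega_0$,*

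$$0<\ell\le|\varphi_x'(t)|\le L,\qquad|\varphi_x''(t)|\,|\varphi_x(t)-f^*(x)|\le\tfrac12\varphi_x'(t)^2 .$$

*Then $\alpha_{F,\mu}(f^*)\le1-\ell^2/(2L^2)$, and the empirical minimizer satisfies $\mathbb E\,\mathcal E(\hat f)\le128(L/\ell)^2d/n$.*

*Proof.* The second derivative of $(\varphi_x(t)-f^*(x))^2$ in $t$ is at least $\ell^2$. If $u_a$ minimizes the risk on $\Omega_0$, it follows that

$$\mathcal E(f_u)\ge\frac{\ell^2}2\,\mathbb E\langle u-u_a,a(X)\rangle^2\ge\frac{\ell^2}{2L^2}\|f_u-f_a\|^2 .$$

Let $\mathcal E_n$ be the empirical excess loss relative to $f_a$. Since $\mathcal E_n(\hat f)\le0$, we have $\mathcal E(\hat f)\le\sup_F(\mathcal E-2\mathcal E_n)$. The loss is $4L$-Lipschitz in $t$. Symmetrize and apply the contraction principle, which remains valid with an additive deterministic term inside the supremum [11]. With independent random signs $\varepsilon_i$, this gives

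$$\mathbb E\,\mathcal E(\hat f)\le\mathbb E\sup_{\xi\in\mathbb R^d}\Big[\frac{16L}n\sum_{i=1}^n\varepsilon_i\langle\xi,a(X_i)\rangle-\frac{\ell^2}2\,\mathbb E\langle\xi,a(X)\rangle^2\Big]\le\frac{(16L)^2d}{2\ell^2n}.\qquad∎$$

For example, take $\varphi_x=\tanh$ and restrict the outputs to $[-1/5,1/5]$. The hypothesis then holds for every design and every target with values in $[-1,1]$.

**Corollary 1.** *Every generalized linear model has a class $F$ and an $\eta>0$ such that $\alpha_{F,\mu}(f^*)$ is bounded away from $1$ over all $\eta$-problems and $R_n(F,\eta)=O(1/n)$.*

*Proof.* Choose $(u_0,x_0)$ and $j$ with $\partial_jg_{u_0}(x_0)\ne0$. Near $x_0$ normalize $a_j(x)=1$. Then $a=\nabla_ug/\partial_jg$ is continuous, $\varphi_x'=\partial_jg$ and $\varphi_x''=\partial_j^2g$. Choose a neighbourhood of $(u_0,x_0)$ on which $0<\ell\le|\varphi_x'|\le L$, and $\eta>0$ such that $4\eta|\varphi_x''|\le\ell^2$ there.

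Let $K$ and $\Omega_0$ be small closed balls about $x_0$ and $u_0$, so that the corresponding class has uniform diameter at most $\eta$. This is a class of the model, because $u$ is a submersion. In an $\eta$-problem every member is within $2\eta$ of $f^*$ almost everywhere, so Theorem 1 applies. ∎

In dimension two there is another source of fast rates.

**Theorem 2.** *Every model of dimension two on an interval has a class $F$ and an $\eta>0$ such that $\alpha_{F,\mu}(f^*)\le3/4$ for all $\eta$-problems. In particular, $R_n(F,\eta)=O(\log n/n)$. Such a model need not be generalized linear.*

*Proof.* Work in a chart, near a point $(u_0,x_0)$ at which the Wronskian of $V_{u_0}$ is nonzero. Choose a compact interval $I'$ about $x_0$ and a small ball about $u_0$ on which the maps $u\mapsto(g_u(x),g_u'(x))$, $x\in I'$, are uniformly bi-Lipschitz. For $u,u'$ in this ball put

$$\delta=|u-u'|,\qquad\Delta=g_u-g_{u'},\qquad\bar g=(g_u+g_{u'})/2 .$$

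On $I'$ we have $|\Delta|+|\Delta'|\ge c\delta$ and $|\Delta''|\le C\delta$. Shorten $I'$ so that $C|I'|\le c/4$, and fix an interval $K=[x_1,x_2]$ in its interior.

For a sufficiently small constant $c'>0$ there are two cases.

- We have $|\Delta|\ge c'\delta$ on $K$. Put $h=g_{(u+u')/2}$. Then $|h-\bar g|=O(\delta^2)$.
- We have $|\Delta|<c'\delta$ somewhere on $K$. Then $|\Delta'|\ge c\delta/2$ on $I'$, and $\Delta$ has a zero $x_*\in I'$. Let $h$ be the member of the chart with the same value and derivative as $\bar g$ at $x_*$. Its parameter is within $O(\delta^2)$ of $(u+u')/2$, so $|h-\bar g|(x)=O(\delta^2(x-x_*)^2)$.

In both cases $|h-\bar g|\le C'\Delta^2$ on $K$, provided $u,u'$ are close to $u_0$.

The same bounds show that a nonzero $v\in V_{u_0}$ has at most one zero in $I'$. Hence the values at $x_1,x_2$ are local coordinates on the chart. Let $F$ correspond to a small square in these coordinates. For $g_u,g_{u'}\in F$ we have $|h-\bar g|\le|\Delta|/2$, so $h$ lies between them at $x_1$ and $x_2$, and $h\in F$. If the square and $\eta$ are small enough, then in every $\eta$-problem, almost everywhere,

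$$(h-f^*)^2\le(\bar g-f^*)^2+\frac{\Delta^2}8=\frac{(g_u-f^*)^2+(g_{u'}-f^*)^2}2-\frac{\Delta^2}8 .$$

Take $g_{u'}=f_a$ and integrate. Since $\mathcal E(h)\ge0$, we get $\mathcal E(g_u)\ge\|g_u-f_a\|^2/4$. The rate follows from Lemma 2.

Finally, consider $\theta_1+\sqrt{x+\theta_2}$ on suitable small ranges, and suppose (1) holds. Taking $\zeta=\partial/\partial\theta_1$ gives $\lambda V_\theta\subset V_\theta$. Since $1\in V_\theta$, all powers of $\lambda$ lie in a finite-dimensional space, so $\lambda$ is constant. Taking $\xi=\zeta=\partial/\partial\theta_2$ then makes $(x+\theta_2)^{-3/2}$ a linear combination of $1$, $(x+\theta_2)^{-1/2}$ and $(x+\theta_2)^{-1}$, which is impossible. ∎

## 4 The Lower Bound

In this section $F$ is any compact subset of $C^1(K)$ with values in $(-1,1)$. For a finite set $S\subset\operatorname{int}K$ write $\nabla_Sh=(\nabla h(s))_{s\in S}$. For $c\in\mathbb R^S$ put

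$$G_F(S,c)=\{\nabla_Sh:\ h\in F,\ h|_S=c\}.$$

This is a compact set. We show that a fast rate requires it to be convex.

**Lemma 3.** *Suppose $G=G_F(S,c)$ is not convex. There is $c_1>0$ such that, for all sufficiently small $\eta$, there are a design $\mu$, uniform on a union of $|S|$ balls, and a function $f^*$ with two best approximations $f_1,f_2\in F$ satisfying*

$$\|f_1-f_2\|\ge c_1\eta,\qquad|f_i-f^*|\le\eta\quad\mu\text{-a.e.}\quad(i=1,2).$$

*Proof.* For small $\tau$, let $\mu$ be uniform on the union of the balls $B(s,\tau)$, $s\in S$. For $y=(y_s)\in(\mathbb R^k)^S$ define

$$\ell_y(x)=c_s+\langle y_s,x-s\rangle\qquad\text{on }B(s,\tau).$$

Then $\|\ell_y-\ell_{y'}\|=\kappa\tau|y-y'|$, where $\kappa^{-2}=|S|(k+2)$. Let $\ell_{D(h)}$ be the orthogonal projection of $h$ on this affine space, and let $\kappa\tau\,b(h)$ be the distance from $h$ to it. Thus

$$\|h-\ell_y\|^2=\kappa^2\tau^2\big(|D(h)-y|^2+b(h)^2\big). \tag{2}$$

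By Taylor's formula, uniformly over $h\in F$ as $\tau\to0$,

$$D(h)=\nabla_Sh+o(1),\qquad b(h)=\frac{\big|h|_S-c\big|}{\kappa\tau\sqrt{|S|}}+o(1). \tag{3}$$

By compactness, for each fixed $M$ the distance from $D(h)$ to $G$ therefore tends to zero, uniformly over those $h$ with $b(h)\le M$.

Choose $h_1,h_2\in F$, equal to $c$ on $S$, such that the midpoint $z$ of $\nabla_Sh_1$ and $\nabla_Sh_2$ is at distance $\rho>0$ from $G$. Let $z_\tau$ be the midpoint of $D(h_1)$ and $D(h_2)$, so that $z_\tau\to z$. Put

$$\Lambda=1+\tfrac14|\nabla_Sh_1-\nabla_Sh_2|^2,\qquad\nu=\frac{\rho^2}{16\Lambda},\qquad\Phi(y)=\min_{h\in F}\big(|D(h)-y|^2+b(h)^2\big).$$

Averaging over $h_1$ and $h_2$ gives $\Phi(y)\le|y-z_\tau|^2+\Lambda$ for small $\tau$. Hence the function $\Phi(y)-(1+\nu)|y-z_\tau|^2$, which is nonnegative at $z_\tau$, attains its maximum at a point $y$ with $|y-z_\tau|^2\le\Lambda/\nu$.

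Set $f^*=\ell_y$, and let $\mathcal A$ be the compact set of those $h$ attaining $\Phi(y)$. By (2), these are the best approximations of $f^*$. The origin lies in the convex hull of the vectors

$$(y-D(h))-(1+\nu)(y-z_\tau),\qquad h\in\mathcal A,$$

since otherwise a separating direction would increase the function being maximized. So $\bar D=z_\tau-\nu(y-z_\tau)$ lies in the convex hull of $D(\mathcal A)$. Moreover $|\bar D-z_\tau|\le\sqrt{\nu\Lambda}=\rho/4$.

For $h\in\mathcal A$ we have

$$|D(h)-y|^2+b(h)^2\le\Lambda+\Lambda/\nu. \tag{4}$$

Thus, for small $\tau$, $D(h)$ is within $\rho/8$ of $G$ and $|z_\tau-z|\le\rho/8$. It follows that $|D(h)-\bar D|\ge\rho/2$ for all $h\in\mathcal A$. Since $\bar D$ is in the convex hull of $D(\mathcal A)$, that set has diameter at least $\rho/2$. So two best approximations are at distance at least $\kappa\tau\rho/2$.

Finally, (3), (4) and Taylor's formula give $|h-f^*|\le C\tau$ on the support of $\mu$ for all $h\in\mathcal A$, with $C$ independent of $\tau$. Take $\tau=\eta/C$. ∎

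We now move the target towards either best approximation. This two-point construction is the idea of [8]. The argument against it in [14] lets the learning rule depend on the target, whereas here the rule is fixed first.

**Theorem 3.** *Suppose some $G_F(S,c)$ is not convex. There are $c_2,c_3,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, $0<\varepsilon\le c_2\eta^2$, every $n$ and every proper rule, some $\eta$-problem with labels $\pm1$ and the design of Lemma 3 satisfies*

$$\Pr\{\mathcal E(\hat f)\ge\varepsilon\}\ge\frac14\exp\Big(-\frac{n\varepsilon^2}{c_2\eta^2}\Big).$$

*Thus accuracy $\varepsilon$ with confidence $1-\delta$ requires $c_2\eta^2\varepsilon^{-2}\log(1/4\delta)$ examples, and $R_n(F,\eta)\ge c_3\eta/\sqrt n$ for $n\ge\eta^{-2}$.*

*Proof.* Take $f^*,f_1,f_2$ from Lemma 3 and put $\Delta=\|f_1-f_2\|$. For $0<s\le1$, let $P_i$ have design $\mu$, labels $\pm1$ and target $f_i^*=(1-s)f^*+sf_i$. This target is within $\eta$ of $f_i$. For small $\eta_0$ we also have $1-(f_i^*)^2\ge\kappa_0$, where $\kappa_0>0$ depends only on $F$. For every $h\in F$,

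$$\|h-f_i^*\|^2-\|f_i-f_i^*\|^2=(1-s)\big(\|h-f^*\|^2-\|f_i-f^*\|^2\big)+s\|h-f_i\|^2\ge s\|h-f_i\|^2 .$$

Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(P_1,P_2)\le s^2\Delta^2/\kappa_0$. For every event $E$, the Bretagnolle–Huber inequality (see [15]) states that

$$P_1^n(E)+P_2^n(E^c)\ge\tfrac12\exp\big(-n\,\mathrm{KL}(P_1,P_2)\big).$$

Apply it to $E=\{\|\hat f-f_1\|\ge\Delta/2\}$. Under one of the two problems the excess risk is at least $s\Delta^2/4$ with probability at least $\frac14\exp(-ns^2\Delta^2/\kappa_0)$. Take $s=4\varepsilon/\Delta^2$ and $c_2=\kappa_0c_1^2/16$. For the bound on $R_n$, take $\varepsilon=c_2\eta/\sqrt n$. ∎

## 5 Rigidity of Models with Convex Gradient Sets

It remains to identify the models for which the sets $G_F(S,c)$ can all be convex. We first turn convexity into a condition on second derivatives. Write $J_Sh=(h|_S,\nabla_Sh)$.

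**Lemma 4.** *Let $F$ be a class of a model of dimension $d$, and let $g$ be a chart whose members belong to $F$. Let $S\subset\operatorname{int}K$ have $d-1$ points, and suppose $G_F(S,c)$ is convex for all $c$. Assume that the restriction map $V_u\to\mathbb R^S$ is onto and that $J_S$ is injective on $V_u$. If $v\in V_u$ vanishes on $S$, then $J_SQ_u(v)\in J_SV_u$.*

*Proof.* Fix two coordinates of $\nabla_S$. The map that sends $\theta$ to $f_\theta|_S$ together with these two coordinates of $\nabla_Sf_\theta$ takes values in $\mathbb R^{d+1}$ and has rank at most $d$ everywhere. By Sard's theorem its image is null. By Fubini's theorem, for almost every $c$ all projections of $G_F(S,c)$ on coordinate planes have zero area. A convex set with this property lies in a line.

Near $u$, the map $u'\mapsto g_{u'}|_S$ is a submersion, so its value is such a $c$ for a dense set of $u'$. Both $J_SV_{u'}$ and the line of elements of $V_{u'}$ vanishing on $S$ vary continuously with $u'$. We may therefore assume that $G_F(S,g_u|_S)$ lies in a line, and that $v=\partial_\xi g_u\ne0$.

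Take a curve $u(t)$ in the fibre with $u(0)=u$ and $\dot u(0)=\xi$. Then $J_Sg_{u(t)}$ moves on a line, with initial velocity $J_Sv\ne0$. Its acceleration $J_S\big(Q_u(v)+\partial_{\ddot u(0)}g_u\big)$ is therefore a multiple of $J_Sv$. ∎

The next lemma solves this condition for functions of one variable.

**Lemma 5.** *Let $d\ge3$, let $\Omega\subset\mathbb R^d$ be open, let $I$ be an open interval, and let $g$ be analytic on $\Omega\times I$. Suppose that for every $u\in\Omega$:*

*(T) for $\xi\ne0$, the function $\partial_\xi g_u$ has at most $d-1$ zeros in $I$, counted with multiplicity;*

*(C) if $v\in V_u$ vanishes at $d-1$ distinct points, then some element of $V_u$ has the same value and derivative as $Q_u(v)$ at each of them.*

*Then for every $u$ there are a quadratic map $\Gamma_u:V_u\to V_u$ and an analytic function $\lambda_u$ on $I$ such that*

$$Q_u(v)=\Gamma_u(v)+\lambda_uv^2\qquad(v\in V_u). \tag{5}$$

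It suffices to prove (5) near one point of $I$. Indeed, the identities $(Q_u-\Gamma_u)(v_1)\,v_2^2=(Q_u-\Gamma_u)(v_2)\,v_1^2$ then extend analytically to $I$, and by (T) the elements of $V_u$ have no common zero.

*Proof for $d\ge4$.* Fix $u$ and assume $0\in I$. By (T), $V_u$ has a basis $a_i(x)=x^i+O(x^d)$, $0\le i<d$. Write

$$v=\sum_ib_ia_i,\qquad p_b(x)=\sum_ib_ix^i .$$

Consider expressions $N(b,x)$ that are quadratic forms in $b$ with coefficients analytic on $I$. Call $N$ *admissible* if (C) holds with $N$ in place of $Q_u$. The admissible expressions form a linear space. It contains $Q_u$, as well as

$$b_ib_ja_l(x)\quad(0\le l<d)\qquad\text{and}\qquad x^lv(x)^2\quad(l\ge0). \tag{6}$$

Give the monomial $b_ib_jx^l$ the weight $l-i-j$. The lowest-weight parts of the expressions (6) are $b_ib_jx^l$ and $x^lp_b^2$. We claim that the lowest-weight part $N_0$ of any nonzero admissible $N$ is a linear combination of these.

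Let $s$ be the weight of $N_0$. Substitute $t^{-i}b_i$ for $b_i$ and $tx$ for $x$, and let $t\to0$. Then $t^{-i}a_i(tx)\to x^i$ and $t^{-s}N\to N_0$, together with their derivatives, uniformly on bounded sets.

Suppose $p_b$ has $d-1$ distinct real zeros. Vanishing at these points imposes independent conditions on polynomials of degree at most $d-1$. So there are coefficients $b(t)\to b$ for which the rescaled $v$ vanishes at the same points. Apply (C) to it. A polynomial of degree at most $d-1$ is determined by its values and derivatives at these points, so the coefficients of the rescaled interpolants converge. Consequently $N_0(b,\cdot)$ is congruent modulo $p_b^2$ to a polynomial of degree at most $d-1$.

Now divide, as polynomials in $x$:

$$N_0=R\,p_b^2+T,\qquad\deg_xT<2(d-1).$$

The coefficients of $R$ and $T$ are polynomials in $b$ and $1/b_{d-1}$, and those of $R$ are homogeneous of degree zero. We have shown that $\deg_xT\le d-1$ for an open set of $b$, so this holds identically.

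Suppose $R$ has a pole of order $e\ge1$ along $b_{d-1}=0$. Multiplying by $b_{d-1}^e$ and setting $b_{d-1}=0$ gives $\tilde R\,p_b^2+\tilde T=0$, with $\tilde R\ne0$ and $\deg_x\tilde T\le d-1$. The first term has degree at least $2(d-2)>d-1$, a contradiction. Thus $R$ is a polynomial in $b$, and by homogeneity it does not depend on $b$. Then $T$ is a quadratic form in $b$, and the claim follows.

Starting from $Q_u$, we can therefore subtract a combination of the expressions (6) so as to raise the lowest weight, and repeat. Expressions of the first kind have lowest weight at most $d-1$, so they occur in only finitely many steps. This proves (5) with $\lambda_u$ a formal power series. Taking $v=a_0$ shows that the series converges near $0$. ∎

The degree comparison fails for $d=3$. In that case we use the hypotheses at all nearby $u$ simultaneously.

*Proof for $d=3$.* By (T), near any given $(u,x)$ the functions $g_u$ are the solutions of an analytic equation

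$$y'''=H(x,y,p,q),\qquad p=y',\quad q=y''.$$

We work on a small box in $(x,y,p,q)$, each point of which is realized by a member of the family. A prime denotes the total derivative $\partial_x+p\,\partial_y+q\,\partial_p+H\partial_q$. Put $A=H_q$. Differentiating the equation once and twice with respect to $u$ gives

$$Lv:=v'''-Av''-H_pv'-H_yv=0,\qquad L\,Q_u(v)=B(v),$$

where $B(v)$ is the Hessian of $H$ in $(y,p,q)$, evaluated on $(v,v',v'')$.

Fix a solution and a point, and translate the point to $0$. For small $h>0$, let $v$ solve $Lv=0$ and let $z$ solve the adjoint equation, both vanishing at $\pm h$. By (C), $Q_u(v)$ differs from an element of $\ker L$ by a function with double zeros at $\pm h$. Integration by parts gives

$$\int_{-h}^hz\,B(v)\,dx=0. \tag{7}$$

We will use the terms of orders $h^3$, $h^5$, $h^7$ and $h^9$ in (7). Since the solution and the point are arbitrary, each resulting equation is an identity on the box.

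*Step 1: expansions of $v$ and $z$.* Put $E=\exp(\frac13\int_0^xA)$, $v=E\tilde v$ and $z=E^{-1}\tilde z$. Substitution gives

$$\tilde v'''+2P\tilde v'+(P'+w)\tilde v=0,\qquad\tilde z'''+2P\tilde z'+(P'-w)\tilde z=0,$$

where $2P=A'-\frac13A^2-H_p$ and

$$w=-\tfrac16A''+\tfrac13AA'-\tfrac2{27}A^3-\tfrac13AH_p+\tfrac12(H_p)'-H_y. \tag{8}$$

This $w$ is the classical invariant of Laguerre and Forsyth [17], known for nonlinear equations as the Wünschmann invariant.

Normalize $\tilde v''(0)=\tilde z''(0)=2$. Both functions then equal $(x^2-h^2)(1+O(h^2))$. These functions and their ratio $\rho=\tilde z/\tilde v$ are analytic in $h$ and $x/h$. So the expansions below may be differentiated in $x$, at the cost of one power of $h$ in the error.

The difference $\tilde z-\tilde v$ vanishes at $\pm h$, is $O(h^5)$, and satisfies

$$(\tilde z-\tilde v)'''=2\big(w(0)+w'(0)x\big)(x^2-h^2)+O(h^4).$$

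Integrating and dividing by $\tilde v$, we obtain $\rho=1+O(h^3)$ and

$$\rho'=\frac{w(0)}{10}(x^2-3h^2)+\frac{w'(0)}{15}(x^3-2h^2x)+O(h^4). \tag{9}$$

Put $M=E^{-2}$, so that $z=M\rho v$. With $\sigma=A(0)/3$ we have

$$v=(x^2-h^2)(1+\sigma x+O(h^2)),\qquad z=(x^2-h^2)(1-\sigma x+O(h^2)).$$

*Step 2: orders $h^3$ and $h^5$.* Only $H_{qq}(v'')^2$ contributes to (7) at order $h^3$. Hence $H_{qq}=0$. With coefficients evaluated at $0$, it follows that

$$\begin{aligned}\frac{zB(v)}{x^2-h^2}={}&8H_{pq}x+8(H_{pq})'x^2+2\sigma H_{pq}(14x^2-2h^2)\\&+4H_{pp}x^2+4H_{yq}(x^2-h^2)+O(h^3).\end{aligned}$$

The mean of $x^2$ on $[-h,h]$ under the weight $h^2-x^2$ is $h^2/5$. So the term of order $h^5$ gives

$$2(H_{pq})'+\tfrac23AH_{pq}+H_{pp}-4H_{yq}=0. \tag{10}$$

Since $H$ is affine in $q$, the coefficient of $q$ in (10) is $3A_{pp}$. Thus $A_p$ depends only on $(x,y)$.

Replace $g_u(x)$ by $\psi(x,g_u(x))$, where $\psi$ is analytic and $\psi_y>0$. This sends $v$ to $\psi_yv$ and $Q_u(v)$ to $\psi_yQ_u(v)+\psi_{yy}v^2$. It therefore preserves (T), (C) and (5). It replaces $A$ by $A+3(\psi_{yy}p+\psi_{xy})/\psi_y$. Choosing $\psi$ with $3\psi_{yy}=-A_p\psi_y$, we may assume $A=A(x,y)$. Equation (10) now reads $H_{pp}=4A_y$, so

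$$H=A(x,y)\,q+2A_y\,p^2+C(x,y)\,p+G(x,y).$$

*Step 3: order $h^7$.* Along a solution define

$$\beta=2MA_y,\qquad3\gamma=2MH_{py}-\beta',\qquad r=MH_{yy}-\gamma'.$$

Then $MvB(v)=(\beta v^2v'+\gamma v^3)'+rv^3$. Integrating (7) by parts gives

$$\int_{-h}^hv^3\big[3\rho r+(\beta\rho')'-3\gamma\rho'\big]\,dx=0. \tag{11}$$

By (9), the bracket is $3r(0)+O(h)$. A change of base point only multiplies $M$ by a constant, so $r$ vanishes identically. Writing $\mathcal D\phi=\phi'-\frac23A\phi$, this says

$$3H_{yy}=2\mathcal DH_{py}-2\mathcal D^2A_y. \tag{12}$$

The coefficients of $q$ give $3A_{yy}=8A_{yy}-2A_{yy}$. Hence $A_y=b(x)$ for some function $b$, and $H_{py}=C_y$. The coefficients of $p$ then give $3C_{yy}=2C_{yy}+\frac43b^2$, that is,

$$C_{yy}=\tfrac43b^2. \tag{13}$$

*Step 4: order $h^9$.* We have $v^3=(x^2-h^2)^3(1+A(0)x+O(h^2))$. By (9), with coefficients evaluated at $0$, the bracket in (11) equals

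$$\frac{\beta w}5x+\frac{3\beta'w}{10}(x^2-h^2)+\frac{\beta w'}{15}(3x^2-2h^2)-\frac{3\gamma w}{10}(x^2-3h^2)+O(h^3).$$

The mean of $x^2$ under the weight $(h^2-x^2)^3$ is $h^2/9$. Hence

$$A\beta w-12\beta'w-5\beta w'+39\gamma w=0 .$$

Substituting for $\beta$ and $\gamma$, and using $M'=-\frac23AM$, we get

$$5b\,w'=\big(13C_y-25b'+\tfrac{53}3Ab\big)\,w. \tag{14}$$

On the other hand, (8) gives

$$w=\tfrac56b\,q+\big(\tfrac53b'-Ab-\tfrac12C_y\big)\,p+w_0(x,y).$$

The coefficient of $q$ in $w'$ is therefore $\frac52b'-\frac16Ab-\frac12C_y$. Comparing coefficients of $q$ in (14) yields

$$b\big(2C_y-5b'+\tfrac73Ab\big)=0 .$$

Differentiate this with respect to $y$ and use (13). The result is $5b^3=0$, so $b=0$.

Now (14) reads $C_yw=0$, and its coefficient of $p$ gives $C_y=0$. Then (12) gives $H_{yy}=0$. Thus $H$ is affine in $(y,p,q)$, so $B=0$ and $Q_u(v)\in\ker L=V_u$. This is (5) for the transformed family, and hence for the original one. ∎

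We can now return to several variables. The last step of the proof is a classical argument of Schur type. We use the first Bianchi identity, and the fact that an analytic connection with zero torsion and zero curvature has local analytic coordinates in which its Christoffel symbols vanish [5].

**Theorem 4.** *Let $F$ be a class of a model of dimension $d\ge3$. Suppose $G_F(S,c)$ is convex for every $S\subset\operatorname{int}K$ with $|S|=d-1$ and every $c$. Then the model is generalized linear.*

*Proof.* Take a chart $g$ whose members belong to $F$, and fix $u_0\in\Omega$. By analyticity, an open ball inside $K$ contains $d$ points at which evaluation is injective on $V_{u_0}$. Choose a polynomial path $\chi$ in this ball that passes sufficiently close to each of them. The functions $\partial_ig_{u_0}\circ\chi$ are then linearly independent and analytic, so their Wronskian is nonzero somewhere.

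Choose a short interval $I$ about such a point and shrink $\Omega$, so that

$$\det\big[(\partial_ig_u\circ\chi)^{(j)}(s_j)\big]_{1\le i\le d,\ 0\le j<d}$$

is bounded away from zero for $u\in\Omega$ and all $s_0,\dots,s_{d-1}\in I$. Fix distinct $t_0,\dots,t_d\in I$. For small $z\in\mathbb R^k$ the determinant remains nonzero for the path

$$\chi_z(t)=\chi(t)+z\prod_{l=0}^d(t-t_l)^2 .$$

By Rolle's theorem, the family $g_u\circ\chi_z$ satisfies (T). It follows that the image $S$ of any $d-1$ distinct points of $I$ consists of $d-1$ points, and that $V_u\to\mathbb R^S$ is onto. Since $2(d-1)\ge d$, the map $J_S$ is also injective on $V_u$. Lemma 4 gives (C), and Lemma 5 gives (5) along $\chi_z$, with a quadratic map $\Gamma_u^z:V_u\to V_u$.

We claim that $\Gamma_u^z$ is independent of $z$ and analytic in $u$. Evaluation at the $d+1$ points $\chi(t_l)$ identifies $V_u$ with a hyperplane $\sum_ln_ly_l=0$ in $\mathbb R^{d+1}$. The $n_l$ may be taken analytic in $u$, and by (T) none of them vanishes. Let $v_{ij}\in V_u$ correspond to $e_i/n_i-e_j/n_j$. The $v_{0j}$ form a basis and $v_{ij}=v_{0j}-v_{0i}$, so a quadratic map is determined by its values at the $v_{ij}$.

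By (5) and (T), $\Gamma_u^z(v_{ij})$ is the unique element of $V_u$ with the same value and derivative along $\chi_z$ as $Q_u(v_{ij})$ at each $t_l$, $l\ne i,j$. At these points $\chi_z$ and $\chi_z'$ do not depend on $z$. The interpolation conditions form a linear system of full column rank with coefficients analytic in $u$. This proves the claim.

Identify $V_u$ with $\mathbb R^d$ and polarize $\Gamma_u$. Its coefficients are the Christoffel symbols of an analytic torsion-free connection $\nabla$ on $\Omega$. For $x$ on any of the paths $\chi_z$, the one-form $\omega_x=d_ug(\cdot,x)$ does not vanish, and (5) says

$$\nabla\omega_x=\lambda(u,x)\,\omega_x\otimes\omega_x. \tag{15}$$

So the line spanned by $\omega_x$ is parallel, and $\omega_x$ is an eigenvector of the transpose of every curvature operator $\mathcal R(\xi,\zeta)$. Among the $d+1$ covectors $\omega_{\chi(t_l)}$, any $d$ are independent. An operator having all of them as eigenvectors is scalar. Thus $\mathcal R(\xi,\zeta)=\kappa(\xi,\zeta)\,\mathrm{Id}$, and the Bianchi identity becomes

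$$\kappa(\xi_1,\xi_2)\xi_3+\kappa(\xi_2,\xi_3)\xi_1+\kappa(\xi_3,\xi_1)\xi_2=0 .$$

Since $d\ge3$, any independent pair $\xi_1,\xi_2$ extends to an independent triple. Hence $\kappa=0$.

Pass to coordinates $u$, ranging over a ball, in which the Christoffel symbols vanish. By (15), for all $i,j,l$,

$$\partial_ig\;\partial_l\partial_jg=\partial_jg\;\partial_l\partial_ig .$$

The paths $\chi_z$ cover a nonempty open subset of $\mathcal X$, so by analyticity this identity holds for all $x\in\mathcal X$.

Fix $x$. If $g(\cdot,x)$ is constant, put $a(x)=0$. Otherwise some $\partial_jg$ is nonzero on a small ball, and there the ratios $\partial_ig/\partial_jg$ are constants $a_i(x)$. By analyticity, $\nabla_ug=(\partial_jg)\,a(x)$ on the whole coordinate ball. Hence $g_u(x)$ depends on $u$ only through $\langle u,a(x)\rangle$. ∎

The classification now follows.

**Theorem 5 (Main result).** *Consider a model, in the sense of Definition 2, of dimension $d\ge3$.*

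*1. Suppose the model is not generalized linear. Then every class $F$ of the model satisfies the conclusions of Lemma 3 and Theorem 3, with designs uniform on $d-1$ balls. In particular, there are $c,C,\eta_0>0$, depending on $F$, such that*

$$c\,\frac{\eta}{\sqrt n}\le R_n(F,\eta)\le C\,\frac{\eta\log n}{\sqrt n}\qquad(0<\eta\le\eta_0,\ n\ge\eta^{-2}).$$

*2. The following are equivalent.*

- *(a) The model is generalized linear.*
- *(b) For some class $F$ and some $\eta>0$, no $\eta$-problem has its target in $\operatorname{nup}(F,\mu)$.*
- *(c) For some class $F$ and some $\eta>0$, $\alpha_{F,\mu}(f^*)$ is bounded away from $1$ over all $\eta$-problems.*
- *(d) For some class $F$ and some $\eta>0$, $R_n(F,\eta)=O(1/n)$.*
- *(e) For some class $F$ and some $\eta>0$, $\liminf_n\sqrt n\,R_n(F,\eta)=0$.*

*Proof.* A class of a model is compact in $C^1(K)$. If the model is not generalized linear, Theorem 4 supplies a nonconvex $G_F(S,c)$ with $|S|=d-1$. Part 1 then follows from Lemma 3, Theorem 3 and Lemma 2.

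By Corollary 1, (a) implies (c) and (d). Clearly (c) implies (b), and (d) implies (e). Properties (b) and (e) persist when $\eta$ decreases, so by part 1 each of them implies (a). ∎

**Remark 1.** Theorem 2 shows that the hypothesis $d\ge3$ is needed. Connectedness of $\mathcal X$ is needed as well. Place two copies of the example in Theorem 2 on disjoint intervals, with independent parameters. The resulting family has dimension four and satisfies (c), but it violates (1).

For models with a trainable output layer, the generalized linear alternative reduces to the linear one.

**Corollary 2.** *Suppose a model of dimension $d\ge3$ has the form*

$$f_\theta(x)=\beta_0+\sum_{j=1}^r\beta_j\,h_j(w,x),\qquad\theta=(\beta,w).$$

*If its functions do not all lie in one linear space of dimension $d$, then part 1 of Theorem 5 applies to every class of the model.*

*Proof.* Suppose the model is generalized linear. Since $d\ge3$, there is an open ball in $U'$ on which $\dim V_\theta=d$ and $f_\theta$ is nonconstant. Apply (1) at a point of this ball.

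The field $\zeta=\partial/\partial\beta_0$ satisfies $\zeta f=1$, which gives $\lambda V_\theta\subset V_\theta$. As in the proof of Theorem 2, $\lambda$ is constant. The field $\zeta=\sum_{j\ge0}\beta_j\,\partial/\partial\beta_j$ satisfies $\zeta f=f$, which gives $f_\theta\in V_\theta$ and $\lambda f_\theta V_\theta\subset V_\theta$. So $\lambda f_\theta$ is constant as well, and $\lambda=0$.

By (1) and analytic continuation in $x$, all second derivatives of $f_\theta$ in $\theta$ lie in $V_\theta$. Hence $V_\theta$ is a fixed space $V$ on the ball, and $f_\theta\in V$ there. By analyticity, $f_\theta\in V$ for all $\theta\in U$, contrary to the assumption. ∎

After restriction to bounded parameter and input sets and rescaling of the output, the corollary covers $\theta_1+\theta_2e^{\theta_3x}$ and the single neuron $\theta_1+\theta_2\tanh(\theta_3x)$. It also covers any network with analytic activations and an affine output layer, provided it has dimension at least three and its functions span an infinite-dimensional space. The lower bound holds on every closed ball of parameters, however small.

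## 6 Conclusion

For analytic models of dimension at least three on a connected domain, a distribution-free fast rate for proper learning requires a generalized linear form. In every other such model the sets $\operatorname{nup}(F,\mu)$ come arbitrarily close to the class as $\mu$ varies. The dependence on $\mu$ in the nonuniform approach of [14] is therefore unavoidable for these models.

The classification is local. It identifies the models that have a class with a fast rate, but it does not determine which classes of a generalized linear model have one. The rigidity argument also uses analyticity, and does not cover ReLU networks.
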